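# Statistical Learning: Pair Stability is Necessary and Sufficient for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Niyogi, Poggio and Rifkin proved that three leave-one-out conditions, jointly called CVEEE$_{loo}$ stability, imply generalization for symmetric algorithms and are equivalent to consistency for Empirical Risk Minimization (ERM). Outside ERM these conditions are not necessary, and one of them involves the unknown expected error. We replace them by one weaker condition, *weak pair stability*, on how the losses at two training points respond to the deletion of those points. For bounded losses we show that it is (a) *necessary and sufficient for generalization of every learning algorithm* and (b) *equivalent to consistency of almost-ERM with any vanishing tolerance*. For CV$_{loo}$ stable algorithms it reduces to a condition on the trace of the square of the leave-one-out influence matrix. We also disprove the conjecture of the same authors that CV$_{loo}$ and EE$_{loo}$ stability suffice for generalization. Finally, we determine exactly which limit laws of the empirical and expected errors are allowed by any two of their three conditions.

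## 1 Introduction

A learning algorithm *generalizes* if the difference between its empirical and expected errors tends to zero in probability. For ERM, the classical theory explains this property through the hypothesis space. Stability explains it through the response of the algorithm to small changes of the training set, and so applies to other algorithms as well.

The main theorem of Mukherjee, Niyogi, Poggio and Rifkin [12, Theorems 3.1 and 3.6] connects the two explanations. Suppose that deleting a training point has little effect on the loss at that point (CV$_{loo}$), on the expected error (E$_{loo}$) and on the empirical error (EE$_{loo}$). Then a symmetric algorithm generalizes. For ERM with tolerance $o(1/n)$, these conditions are also equivalent to consistency. The authors observe that the converse fails for general algorithms. They ask for simpler conditions, and conjecture that E$_{loo}$, the only one of the three that refers to data outside the training set, can be dropped.

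Much is known about sufficient conditions [2, 9, 16]. Under uniform stability, a much stronger hypothesis, a sequence of papers [2, 6, 3] has led to matching upper and lower tail bounds [14, 5].

The known equivalences are of other kinds. Rakhlin, Mukherjee and Poggio [16] give one for ERM. Shalev-Shwartz, Shamir, Srebro and Sridharan [18] give one for asymptotic ERM, and characterize learnable *problems* by the existence of a stable rule. For a general algorithm their on-average stability controls only the signed mean of the generalization gap. Alabdulmohsin [1] characterizes generalization for all bounded losses at once, and Ligett and Shenfeld [10] characterize generalization under adaptive queries. These are stronger demands than generalization for the given loss.

*We give a stability condition, involving only deletions and losses at training points, that is equivalent to generalization for every algorithm.* The result improves on [12] in three ways:

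1. the sufficient condition becomes a characterization, and symmetry is no longer assumed;
2. the expected error disappears from the hypotheses: given CV$_{loo}$ stability, both E$_{loo}$ and EE$_{loo}$ are replaced by one strictly weaker leave-one-out condition on the training set;
3. the equivalence for almost-ERM holds for every tolerance tending to zero, a range in which CVEEE$_{loo}$ stability is not necessary.

Our starting point is the classical expansion of a second moment over pairs of points [17, 4, 2]; a recent use of such decompositions for cross-validation is [13]. When points are replaced by fresh ones, this expansion is an identity at a single sample size. When points are deleted it mixes three sample sizes, and earlier arguments compare these by assuming further stability. We show that no such assumption is needed, because a suitable sum over sample sizes is a sum of squares up to a small remainder.

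Section 2 fixes the setting. Section 3 defines pair stability, proves the equivalences and ends with the main result. Section 4 shows that the natural simpler conditions fail. Section 5 discusses open questions, and the Appendix contains one longer construction.

## 2 Background: learning and leave-one-out stability

### 2.1 The learning problem

The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mu$ on $Z$. A *learning map* assigns a function $f_S$ to each finite sample. It need not be symmetric. We assume that $V(f_S,z)$ is jointly measurable and that the loss satisfies $0\le V\le M$. Write
$$I[f]=\mathbb E_zV(f,z),\qquad I_S[f]=\frac1n\sum_{k=1}^nV(f,z_k),$$
and, for $|S|=n$,
$$R_n=I[f_S],\qquad Q_n=I_S[f_S],\qquad G_n=R_n-Q_n .$$

Fix a family $\mathcal P$ of distributions. *All limits in $n$ are uniform over $\mu\in\mathcal P$.* The family of all distributions gives the distribution-independent theory, and a singleton gives the distribution-dependent one.

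The map *generalizes* if $G_n\to0$ in probability, or equivalently if $\mathbb EG_n^2\to0$. We call it *regular* if $\mathbb ER_{n+1}^2-\mathbb ER_n^2\to0$. For a fixed $\mu$, every map whose expected error converges in law is regular.

The samples $S^i$ and $S^{ij}$ are obtained by deleting $z_i$, or both $z_i$ and $z_j$, and keeping the order of the other points. Inside expectations, $(i,j)$ is a uniformly random ordered pair of distinct indices, independent of $S$. For symmetric maps the indices may be fixed instead.

### 2.2 Empirical Risk Minimization

A map is an *almost-ERM* over $\mathcal H$ with tolerance $\varepsilon_n$ if $f_S\in\mathcal H$ and
$$I_S[f_S]\le\inf_{f\in\mathcal H}I_S[f]+\varepsilon_n .$$
Let $I^*=\inf_{f\in\mathcal H}I[f]$. The map is *universally consistent* if $\sup_\mu(\mathbb ER_n-I^*)\to0$, where the supremum is over all distributions. Since $0\le R_n-I^*\le M$, this agrees with the definition in probability.

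### 2.3 CVEEE$_{loo}$ stability

Put
$$\beta^{CV}_n=\mathbb E|V(f_{S^i},z_i)-V(f_S,z_i)|,$$
$$\beta^{E}_n=\mathbb E\big|I[f_{S^i}]-I[f_S]\big|,\qquad \beta^{EE}_n=\mathbb E\big|I_{S^i}[f_{S^i}]-I_S[f_S]\big| .$$
The map is CV$_{loo}$, E$_{loo}$ or EE$_{loo}$ *stable* if the corresponding quantity tends to zero, and CVEEE$_{loo}$ *stable* if all three do. For symmetric maps, boundedness and Markov's inequality show that these definitions are equivalent to the $(\beta,\delta)$ definitions of [12].

## 3 Pair stability, generalization and consistency of ERM

### 3.1 Probabilistic preliminaries

Averaging over $i$, and integrating out $z_i$, give respectively
$$\mathbb E[V(f_S,z_i)\mid S]=I_S[f_S],\qquad \mathbb E[V(f_{S^i},z_i)\mid i,S^i]=I[f_{S^i}].\tag{1}$$

**Lemma 3.1** *If $\psi:[0,M]\to[-M,M]$ is $1$-Lipschitz, then*
$$|\mathbb E\,Q_n\psi(R_n)-\mathbb E\,R_{n-1}\psi(R_{n-1})|\le M(\beta^{CV}_n+\beta^E_n),\tag{2}$$
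$$|\mathbb E\,Q_n\psi(Q_n)-\mathbb E\,R_{n-1}\psi(Q_{n-1})|\le M(\beta^{CV}_n+\beta^{EE}_n).\tag{3}$$

PROOF: By (1), the two expectations in (2) are those of $V(f_S,z_i)\psi(I[f_S])$ and $V(f_{S^i},z_i)\psi(I[f_{S^i}])$. Change one factor at a time. For (3), use the empirical errors as the arguments of $\psi$. □

### 3.2 Pair stability

The *pseudostability* of [12] concerns the signed first difference $\mathbb E[V(f_{S^i},z_i)-V(f_S,z_i)]$. Our condition is its analogue of second order.

**Definition 3.1** *Let $\Pi(f)=V(f,z_i)V(f,z_j)$. For $|S|=n\ge3$, put*
$$\sigma_n=\mathbb E\big[\Pi(f_S)-\Pi(f_{S^i})-\Pi(f_{S^j})+\Pi(f_{S^{ij}})\big].$$
*The learning map is* pair stable *if $\sigma_n\to0$.*

An algorithm can generalize while behaving quite differently at even and odd sample sizes. To cover such algorithms, we allow neighbouring values of $\sigma_n$ to cancel.

**Definition 3.2** *For integers $K\ge2$ and $n\ge K^2$, put*
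$$\bar\sigma_{n,K}=\sum_{|l|<K}\Big(1-\frac{|l|}K\Big)^2\sigma_{n+1+l}.$$
*The learning map is* weakly pair stable *if*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mu\in\mathcal P}|\bar\sigma_{n,K}|=0 .$$

For fixed $K$ the sum has finitely many terms, so pair stability implies weak pair stability.

**Lemma 3.2** *For $n\ge2$ there is $\varrho_n\in[0,M^2/(4n)]$ such that*
$$\sigma_{n+1}+\varrho_n=\mathbb ER_{n-1}^2-2\,\mathbb ER_nQ_n+\mathbb EQ_{n+1}^2 .\tag{4}$$

PROOF: Let $|S|=n+1$. Given the indices and $S^{ij}$, the points $z_i,z_j$ are independent with law $\mu$. Hence $\mathbb E\Pi(f_{S^{ij}})=\mathbb ER_{n-1}^2$.

Averaging $\Pi(f_{S^i})$ over $j\neq i$ gives $V(f_{S^i},z_i)I_{S^i}[f_{S^i}]$. By (1), its expectation is $\mathbb ER_nQ_n$. The same holds for $\Pi(f_{S^j})$.

Finally, if $n+1$ numbers have mean $Q$ and variance $v$, the average product of two of them with distinct indices is $Q^2-v/n$. Apply this to the training losses of $f_S$, for which $0\le v\le M^2/4$. □

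**Proposition 3.1** *CVEEE$_{loo}$ stability implies pair stability. More precisely,*
$$|\sigma_{n+1}|\le M\big(\beta^{CV}_n+\beta^E_n+\beta^{CV}_{n+1}+\beta^{EE}_{n+1}\big)+\frac{M^2}{4n}.$$

PROOF: Take $\psi(t)=t$. Inequality (2) at size $n$ bounds $|\mathbb ER_{n-1}^2-\mathbb ER_nQ_n|$. Inequality (3) at size $n+1$ bounds $|\mathbb EQ_{n+1}^2-\mathbb ER_nQ_n|$. Substitute in (4). □

### 3.3 Weak pair stability is necessary and sufficient for generalization

The right side of (4) would be $\mathbb EG_n^2$ if its three sample sizes were equal. For an arbitrary map, the behaviours at different sizes are unrelated, and this expression can be negative. The next theorem overcomes the difficulty.

**Theorem 3.1** *For every learning map, every $\mu$, and all integers $K\ge2$ and $n\ge K^2$,*
$$\mathbb EG_n^2-\frac{11M^2}K\ \le\ \bar\sigma_{n,K}\ \le\ 2K\max_{|m-n|<K}\mathbb EG_m^2+\frac{20M^2}K .$$

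PROOF: We use a squared cutoff, as in Caccioppoli's inequality for elliptic equations. Let $s_m=(1-|m-n|/K)_+$. Then
$$\bar\sigma_{n,K}=\sum_{|m-n|<K}s_m^2\sigma_{m+1},\qquad \sum_ms_m^2\le\sum_ms_m=K .$$
Multiply (4), at index $m$, by $s_m^2$. Sum over $m$ and collect the terms belonging to each sample size:
$$\begin{aligned}
\bar\sigma_{n,K}+\sum_{|m-n|<K}s_m^2\varrho_m
&=\sum_{|m-n|\le K}\mathbb E\big[s_{m+1}^2R_m^2-2s_m^2R_mQ_m+s_{m-1}^2Q_m^2\big]\\
&=\sum_{|m-n|\le K}\mathbb E\big(s_{m+1}R_m-s_{m-1}Q_m\big)^2-2\sum_{|m-n|\le K}d_m\,\mathbb ER_mQ_m ,
\end{aligned}\tag{5}$$
where $d_m=s_m^2-s_{m+1}s_{m-1}$. Direct computation gives
$$d_m=\begin{cases}(2K-1)/K^2,&m=n,\\ 1/K^2,&0<|m-n|<K,\\ 0,&|m-n|=K.\end{cases}$$
Thus $d_m\ge0$ and $\sum d_m\le4/K$. Also $n-K\ge K^2/2$, so
$$0\le\sum s_m^2\varrho_m\le\frac{KM^2}{4(n-K)}\le\frac{M^2}{2K}.$$

For the lower bound, keep only the square with $m=n$ in (5). Since $s_{n+1}=s_{n-1}=1-1/K$, it equals
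$$(1-1/K)^2\,\mathbb EG_n^2\ \ge\ \mathbb EG_n^2-2M^2/K .$$
The last sum in (5), with its factor $2$, is at most $8M^2/K$. The three errors add up to less than $11M^2/K$.

For the upper bound, discard the terms containing $\varrho_m$ and $d_m$, which is allowed because $\varrho_m$, $d_m$ and $R_mQ_m$ are nonnegative. Since $|s_{m\pm1}-s_m|\le1/K$,
$$\big(s_{m+1}R_m-s_{m-1}Q_m\big)^2\le\Big(s_m|G_m|+\frac{2M}K\Big)^2\le2s_m^2G_m^2+\frac{8M^2}{K^2}.$$
Summing over the $2K+1\le5K/2$ values of $m$ completes the proof. □

**Theorem 3.2** *For every learning map:*

*(a) weak pair stability is equivalent to generalization;*

*(b) pair stability is equivalent to generalization together with regularity;*

*(c) for every $\mu$ and every $N\ge2$,*
$$\Big|\frac1N\sum_{n=N}^{2N-1}\mathbb EG_n^2-\frac1N\sum_{n=N}^{2N-1}\sigma_{n+1}\Big|\le\frac{3M^2}N .$$

PROOF: (a) If the map generalizes, Theorem 3.1 gives $\limsup_n\sup_\mu|\bar\sigma_{n,K}|\le20M^2/K$. Conversely, it gives
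$$\limsup_n\sup_\mu\mathbb EG_n^2\le\limsup_n\sup_\mu\bar\sigma_{n,K}+11M^2/K.\tag{6}$$
Let $K\to\infty$ in both inequalities.

(b) By (a), either side of the claimed equivalence implies generalization, so we may assume it. Put $p_n=\mathbb ER_n^2$. Both $\mathbb ER_nQ_n$ and $\mathbb EQ_n^2$ are within $2M\,\mathbb E|G_n|$ of $p_n$. By (4),
$$\sigma_{n+1}=p_{n-1}-2p_n+p_{n+1}+o(1).$$
Hence regularity implies $\sigma_n\to0$.

Conversely, suppose that all second differences of $p$ from index $n$ on are at most $\epsilon$ in absolute value. Then $|p_{n+K}-p_n-K(p_{n+1}-p_n)|\le K^2\epsilon$. Since $0\le p_m\le M^2$, we get $|p_{n+1}-p_n|\le M^2/K+K\epsilon$. If $\sigma_n\to0$, we may let $\epsilon\to0$ as $n\to\infty$, and then let $K\to\infty$.

(c) Rewrite (4) as
$$\sigma_{n+1}-\mathbb EG_n^2=(\mathbb ER_{n-1}^2-\mathbb ER_n^2)+(\mathbb EQ_{n+1}^2-\mathbb EQ_n^2)-\varrho_n.\tag{7}$$
On summing over $N\le n<2N$, each bracket telescopes to a number in $[-M^2,M^2]$, and $\sum\varrho_n\le M^2/4$. □

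REMARKS:

1. Proposition 3.1 and part (a) recover the fact that CVEEE$_{loo}$ stability implies generalization. By (6), even the one-sided condition $\limsup_n\sup_\mu\sigma_n\le0$ is sufficient.

2. Part (c) shows that $\sigma_n$ also determines the rate. On average over a dyadic range of sample sizes, it equals the mean square gap up to $O(M^2/N)$. This is the order of the sampling variance for one fixed function.

3. The alternative condition of [12], LOO stability, combines CV$_{loo}$ stability with convergence of the leave-one-out error to the expected error. Under CV$_{loo}$ stability the leave-one-out and empirical errors merge, so LOO stability amounts to CV$_{loo}$ stability plus generalization. It therefore implies weak pair stability.

### 3.4 A leave-one-out form of the condition

Pair stability deletes two points. For CV$_{loo}$ stable maps, one deletion at a time is enough. Consider the *influence matrix*
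$$\Delta_{kl}=V(f_{S^k},z_l)-V(f_S,z_l),\qquad 1\le k,l\le n .$$
Such matrices are used in empirical studies of memorization [7]. CV$_{loo}$ stability says that the diagonal entries of $\Delta$ are small, and EE$_{loo}$ stability says that its row means are small. Given the first condition, generalization is decided by a different quantity.

**Definition 3.3** *The* reciprocal influence *is $\tau_n=\mathbb E[\Delta_{ij}\Delta_{ji}]$. The map is* CVR$_{loo}$ stable *if it is CV$_{loo}$ stable and $\tau_n\to0$.*

Note that $\tau_n=n^{-2}\,\mathbb E\operatorname{tr}(\Delta^2)+O(M^2/n)$.

**Lemma 3.3** *For $n\ge3$, $\ |\sigma_n-\tau_n|\le2M(\beta^{CV}_n+\beta^{CV}_{n-1})$.*

PROOF: Expanding the product gives
$$\begin{aligned}\Delta_{ij}\Delta_{ji}={}&V(f_S,z_i)V(f_S,z_j)-V(f_S,z_i)V(f_{S^i},z_j)\\&-V(f_{S^j},z_i)V(f_S,z_j)+V(f_{S^j},z_i)V(f_{S^i},z_j).\end{aligned}$$
The first product is $\Pi(f_S)$. The second becomes $\Pi(f_{S^i})$ when $V(f_S,z_i)$ is replaced by $V(f_{S^i},z_i)$, which changes its expectation by at most $M\beta_n^{CV}$. In the same way, the third becomes $\Pi(f_{S^j})$.

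The fourth becomes $\Pi(f_{S^{ij}})$ when we delete $z_i$ from $S^j$ in its first factor and $z_j$ from $S^i$ in its second. Each step deletes a uniformly chosen point from a sample of size $n-1$, in a factor evaluated at that point. Each therefore costs at most $M\beta^{CV}_{n-1}$. □

**Theorem 3.3** *Let the learning map be CV$_{loo}$ stable. Then parts (a) and (b) of Theorem 3.2 hold with $\tau_n$ in place of $\sigma_n$ in Definitions 3.1 and 3.2. The map generalizes as soon as $\limsup_n\sup_\mu\tau_n\le0$. Moreover, if the increments of $\mathbb ER_n^2$ and $\mathbb EQ_n^2$ tend to zero, then*
$$\mathbb EG_n^2=\tau_{n+1}+o(1),\tag{8}$$
*whether or not the map generalizes.*

PROOF: By Lemma 3.3, $\sigma_n-\tau_n\to0$. Apply Theorem 3.2, (6) and (7). □

REMARKS:

1. By Proposition 3.1 and Lemma 3.3, CVEEE$_{loo}$ stability implies CVR$_{loo}$ stability. The remark in Section 4.1 shows that the converse fails.

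2. Individual influences need not be small. For example, a CV$_{loo}$ stable map generalizes if $\min(|\Delta_{ij}|,|\Delta_{ji}|)\to0$ in probability, that is, if large influences rarely run in both directions.

3. Formula (8) has the form of the trace term in the variance of a Skorokhod integral [15, Section 1.3]. Related cancellations occur in the second moment bound of [6], where losses are first centred at their expected values. No centring is needed here, which is why $\Delta$ can be computed from the training set.

### 3.5 Pair stability is necessary and sufficient for consistency of ERM

**Theorem 3.4** *Let $\mathcal P$ consist of all distributions, and let the map be an almost-ERM with tolerance $\varepsilon_n\to0$. Then pair stability, weak pair stability, generalization and universal consistency are equivalent. If $n\varepsilon_n\to0$, they are also equivalent to CVR$_{loo}$ stability.*

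The equivalence of generalization and universal consistency here, and the resampling argument for it, are due to [18]. We include the argument for completeness.

PROOF: For fixed $f\in\mathcal H$, we have $Q_n\le I_S[f]+\varepsilon_n$ and $\mathbb E|I_S[f]-I[f]|\le M/(2\sqrt n)$. Letting $I[f]$ approach $I^*$ gives
$$\mathbb E(Q_n-I^*)_+\le\gamma_n:=M/(2\sqrt n)+\varepsilon_n .\tag{9}$$
Therefore $0\le\mathbb ER_n-I^*\le\mathbb E|G_n|+\gamma_n$, and generalization implies universal consistency.

Now suppose that $\rho_k:=\sup_\mu(\mathbb ER_k-I^*)\to0$. Given $S$, draw a sample $T$ of size $k$ from $S$ with replacement. The definition of $\rho_k$, applied to the empirical measure of $S$, gives
$$\mathbb E\big[I_S[f_T]\mid S\big]\le\inf_{f\in\mathcal H}I_S[f]+\rho_k\le Q_n+\rho_k .$$
Given the indices drawn, at least $n-k$ points of $S$ are independent of $f_T$, and each has expected loss at least $I^*$. Hence $\mathbb EQ_n\ge I^*-Mk/n-\rho_k$. Together with (9), this yields
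$$\mathbb E|Q_n-I^*|\le2\gamma_n+Mk/n+\rho_k .$$
Take $k=\lfloor\sqrt n\rfloor$. Both $Q_n$ and $R_n$ then converge to $I^*$ in $L_1$, uniformly in $\mu$. The map generalizes and is regular, so Theorem 3.2 gives the first assertion.

For the second we use the almost positivity of [12, Lemma 3.4]. Adding the inequalities
$$nI_S[f_S]\le nI_S[f_{S^i}]+n\varepsilon_n,$$
$$(n-1)I_{S^i}[f_{S^i}]\le(n-1)I_{S^i}[f_S]+(n-1)\varepsilon_{n-1}$$
gives $\Delta_{ii}\ge-\eta_n$, where $\eta_n=n\varepsilon_n+(n-1)\varepsilon_{n-1}\to0$. By (1),
$$\beta^{CV}_n\le\mathbb ER_{n-1}-\mathbb EQ_n+2\eta_n ,$$
which tends to zero under universal consistency. Theorem 3.3 now gives both directions. □

REMARK: CVEEE$_{loo}$ stability is not necessary at larger tolerances. Let $\mathcal H$ consist of the constants $0$ and $1$, with the square loss and $\varepsilon_n=n^{-1/3}$. When both constants are almost minimizers, choose $n\bmod2$. This map is universally consistent. For fair labels in $\{0,1\}$, both constants are almost minimizers with probability tending to one, so $\beta^{CV}_n\to1$.

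### 3.6 Main result

Proposition 3.1, Lemma 3.3 and Theorems 3.2–3.4 together give the following statement.

**Theorem 3.5** *For every bounded loss, every learning map and every family of distributions,*
$$\text{CVEEE}_{loo}\ \Rightarrow\ \text{CVR}_{loo}\ \Rightarrow\ \text{pair stability}\ \Rightarrow\ \text{weak pair stability}\ \Leftrightarrow\ \text{generalization}.$$
*For regular maps, pair stability is itself equivalent to generalization. For regular CV$_{loo}$ stable maps, so is the condition $\tau_n\to0$. For almost-ERM with any vanishing tolerance, distribution-independent pair stability is equivalent to universal consistency.*

In particular, wherever consistency of ERM is equivalent to the uniform Glivenko–Cantelli property of the loss class, so is pair stability.

## 4 Stability conditions that are not sufficient

All examples in this section use symmetric deterministic maps, points $z=(x,y)$, and the square loss $V(f,z)=(f(x)-y)^2$. We write $X(S)$ for the set of distinct inputs in $S$. The examples rely on parities and sums modulo one. Using parities to defeat leave-one-out estimates is an old device; see [8].

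### 4.1 Two deletions are needed in general

**Proposition 4.1** *There are a distribution and two regular maps, exactly one of which generalizes, such that for every $n\ge2$ the array $\big(V(f_S,z_l),V(f_{S^k},z_l)\big)_{k,l\le n}$ has the same law under both maps.*

Thus no condition on the laws of these leave-one-out arrays characterizes generalization for a given distribution.

PROOF: Let $x$ be uniform on $[0,1]$ and let $y=0$. For a finite set $A$, put $W(A)=\sum_{x\in A}x\bmod1$. Both maps return a nonnegative function with $f_S(x)^2=1/2$ on $X(S)$. Elsewhere, the first has $f_S(x)^2=x$ and the second has $f_S(x)^2=W(X(S))$.

For the first map $G_n=0$. For the second, $G_n$ is uniform on $[-1/2,1/2]$. In both cases the law of $R_n$ does not depend on $n$.

Almost surely, all entries of the array equal $1/2$ except the entries $V(f_{S^k},z_k)$. These equal $x_k$ for the first map and $\sum_{l\ne k}x_l\bmod1$ for the second. The transformation $(x_k)_k\mapsto(\sum_{l\ne k}x_l)_k$ has an integer matrix with determinant $\pm(n-1)\ne0$. It is therefore a surjective endomorphism of the torus, and preserves the uniform measure. So the exceptional entries are independent and uniform under both maps. □

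REMARK: For the same distribution, define $f_S\ge0$ by
$$f_S(x)^2=\tfrac12W(X(S)\setminus\{x\})+\tfrac12W(X(S)\cup\{x\}).$$
Then $\beta^{CV}_n=0$ and $R_n=\frac12W(X(S))+\frac14$. By the torus argument, $Q_n$ is $\frac12W(X(S))$ plus half the average of $n$ independent uniform variables. So the map generalizes and is regular, and by Theorem 3.3 it is CVR$_{loo}$ stable. Since $W(X(S))$ and $W(X(S^i))$ are independent, it is neither E$_{loo}$ nor EE$_{loo}$ stable.

### 4.2 CV$_{loo}$ and EE$_{loo}$ stability do not imply generalization

The conjecture of [12, Section 5] fails even if both conditions hold for every sample at rate $1/n$.

**Theorem 4.1** *Let $X=Y=[-1,1]$. There is a symmetric map such that, for every $n\ge2$, every sample of size $n$ and every $i$,*
$$|V(f_{S^i},z_i)-V(f_S,z_i)|\le\frac8n,\qquad \big|I_{S^i}[f_{S^i}]-I_S[f_S]\big|\le\frac6n ,$$
*while $|G_n|\to1$ almost surely for some distribution.*

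PROOF: Let $b(x)=1$ for $x\ge0$ and $b(x)=-1$ otherwise. Put
$$\chi(A)=\prod_{x\in A}b(x),\qquad m_\pm(S)=\frac1n\sum_{k:\,b(x_k)=\pm1}y_k,$$
and define
$$f_S(x)=\chi\big(X(S)\setminus\{x\}\big)\,m_{-b(x)}(S).$$

A deletion changes each of $m_\pm$ by at most $2/n$. Also $X(S)\setminus\{x_i\}=X(S^i)\setminus\{x_i\}$, even if inputs are repeated. Hence $|f_S(x_i)-f_{S^i}(x_i)|\le2/n$. The loss is $4$-Lipschitz in the prediction, which proves the first bound.

At a training input, $\chi(X(S)\setminus\{x_k\})=\chi(X(S))\,b(x_k)$. Therefore
$$\frac1n\sum_ky_kf_S(x_k)=\chi(X(S))\,(m_+m_--m_-m_+)=0,$$
and so
$$I_S[f_S]=\frac1n\sum_k\big(y_k^2+m_{-b(x_k)}(S)^2\big).$$
The summands lie in $[0,2]$, so dropping one changes their average by at most $2/n$. Updating $m_\pm$ changes each remaining summand by at most $4/n$. This proves the second bound.

Now let $x$ be uniform and $y=1$. Almost surely $m_\pm\to1/2$, so $Q_n\to5/4$. On the other hand,
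$$R_n=1+\tfrac12(m_+^2+m_-^2)-\chi(X(S))(m_++m_-)=\tfrac54-\chi(X(S))+o(1).$$
Since $|\chi|=1$, we get $|G_n|\to1$. □

The reciprocal influence detects this failure. Under the distribution just used, $\Delta_{ij}\Delta_{ji}=(1-b(x_i))(1-b(x_j))+o(1)$, so $\tau_n\to1$, in agreement with (8).

### 4.3 What any two of the three conditions imply

Normalize $M=1$. Call a law on $[0,1]^2$ *attainable* under a set of stability conditions if it is a weak limit point of the laws of $(Q_n,R_n)$, for some loss, distribution $\mu$ and map satisfying those conditions for $\mu$.

**Theorem 4.2** *The attainable laws of $(Q,R)$ are exactly the following.*

| | Conditions | Attainable laws |
|---|---|---|
| (a) | CV$_{loo}$ and EE$_{loo}$ | those with $\mathbb E[R\mid Q]=Q$ |
| (b) | CV$_{loo}$ and E$_{loo}$ | those with $\mathbb E[Q\mid R]=R$ |
| (c) | E$_{loo}$ and EE$_{loo}$ | all laws |
| (d) | all three | those with $Q=R$ almost surely |

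*Each listed law is the limit of the whole sequence, under one distribution, for a symmetric map with the square loss that satisfies the conditions in their distribution-independent form.*

PROOF: Let $\psi$ be as in Lemma 3.1. Under EE$_{loo}$ stability,
$$\mathbb EQ_{n+1}\psi(Q_{n+1})-\mathbb EQ_n\psi(Q_n)\to0.$$
With CV$_{loo}$ stability and (3), this gives $\mathbb E[(R_n-Q_n)\psi(Q_n)]\to0$. Every limit point thus satisfies $\mathbb E[(R-Q)\psi(Q)]=0$, and by scaling this holds for all Lipschitz $\psi$. This is the constraint in (a).

In the same way, (2) gives the constraint in (b). If both constraints hold, then
$$\mathbb E(R-Q)^2=\mathbb E[(R-Q)R]-\mathbb E[(R-Q)Q]=0,$$
which is the constraint in (d). The maps attaining the listed laws are constructed in the Appendix. □

REMARK: Row (a) identifies what remains true of the conjecture. Every limit point satisfies
$$\mathbb E(R-Q)^2=\mathbb ER^2-\mathbb EQ^2\le\mathbb E[Q(1-Q)],$$
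with equality when $R\in\{0,1\}$. So the conjecture holds for maps whose empirical error tends to zero. It fails for every prescribed limiting empirical error in $(0,1)$.

## 5 Discussion

The results bear on two aspects of the theory.

- (*A*) *Foundations.* The equivalence between stability and generalization is not special to ERM. For ERM a first difference suffices, because deleting a point essentially cannot reduce the loss at that point. For general maps a second difference suffices, and the sum of squares (5) supplies the missing sign.

- (*B*) *Conditions on the training set.* The conjecture of [12] would have given a sufficient condition that subsumes the theory of ERM and uses only leave-one-out losses on the training set. The conjecture is false, but CVR$_{loo}$ stability has both properties.

Two questions remain open.

1. The quantities $\sigma_n$ and $\tau_n$ are expectations of statistics computed from the sample. We do not claim that these statistics concentrate, and our results give no exponential tail bounds. When does the observed value of $n^{-2}\operatorname{tr}(\Delta^2)$ give a confidence bound for the gap?

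2. Which limit laws of $(Q_n,R_n)$, along the whole sequence, are possible under CV$_{loo}$ stability alone? By (1), the two marginals must have equal means. We do not have a complete description.

## 6 Appendix: the constructions for Theorem 4.2

### 6.1 Notation and three estimates

Let $X=[0,1]^3$, with points $x=(t,u,w)$, and let $Y=[0,1]$. Let $\mu_0$ be the distribution with uniform $x$ and $y=0$. The coordinate $w$ is read modulo one.

Call a sample *clean* if its labels are all zero and its inputs are distinct. We identify a clean sample with its set of inputs. All maps below return nonnegative functions, and return $f_S=0$ on samples that are not clean.

For a probability measure $\nu$ on the circle $\mathbb R/\mathbb Z$, put $D(\nu)=\sup_J\big|\nu(J)-|J|\big|$, where $J$ ranges over arcs. For a set $A\subset X$ of size $k\ge1$, define:

- $u(A)$, the $u$-coordinate of its lexicographically first point;
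- $W(A)$, the sum modulo one of its $w$-coordinates;
- $\nu_A$, the empirical measure of its $w$-coordinates;
- $\theta(A)=(1-k^{1/4}D(\nu_A))_+$.

Call an index $i$ *exceptional* for $S$ if $S^i$ is clean and either $S$ is not clean or $u(S)\ne u(S^i)$. Every sample has at most two exceptional indices. Indeed, in a clean sample only the lexicographically first point can be exceptional. In any other sample, the deletion must remove a specified nonzero label or one member of a specified pair of equal inputs.

By exchangeability, a given index is exceptional with probability at most $2/n$, under every $\mu$. If $i$ is not exceptional, there are two cases. Either both $S$ and $S^i$ are clean and $u(S)=u(S^i)$, or neither is clean. In the second case $f_S=f_{S^i}=0$, and the empirical errors differ by at most $1/n$. So *only the first case has to be checked* when verifying a stability condition.

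We use three estimates.

(i) A deletion from $A$, with $k\ge2$, changes $D(\nu_A)$ by at most $1/k$. Also $k^{1/4}-(k-1)^{1/4}\le k^{-3/4}$. Hence the deletion changes $\theta$ by at most $2k^{-3/4}$. Moreover, $\theta(A)D(\nu_A)\le k^{-1/4}$ by the definition of $\theta$.

(ii) If $g:[0,1)\to[0,1]$ is nondecreasing, then for every $c$ and either sign,
$$\Big|\int g\big((c\pm w)\bmod1\big)\,d\nu(w)-\int_0^1g\Big|\le D(\nu).$$
To see this, note that every superlevel set of the first integrand is an arc, and integrate over the levels.

(iii) The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that $\mathbb P(\sup|F_n-F|>s)\le2e^{-2ns^2}$ for the empirical distribution function of any law on the line. Therefore the empirical measure $\nu_n$ of $n$ draws from $\nu$ satisfies $\mathbb E\sup_J|\nu_n(J)-\nu(J)|=O(n^{-1/2})$, uniformly in $\nu$.

All implied constants below are absolute.

### 6.2 Rows (a) and (b)

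Let $(\xi,\zeta)$ take values in $[0,1]^2$, with $\mathbb E[\zeta\mid\xi]=\xi$. Using quantile and conditional quantile functions, represent its law as that of $(a(u),g(u,w))$, where $u,w$ are independent and uniform and $g(u,\cdot)$ is nondecreasing. After changing $a$ on a null set, $\int_0^1g(u,w)\,dw=a(u)$ for every $u$. Put $H(\emptyset)=0$ and
$$H(A)=a(u(A))+\theta(A)\big[g(u(A),W(A))-a(u(A))\big]\in[0,1].$$

Under $\mu_0$ the sample is almost surely clean, and $u(S)$ and $W(S)$ are independent and uniform. By (iii), $\theta(S)\to1$ in probability. Thus
$$\big(a(u(S)),H(S)\big)\to(\xi,\zeta)\quad\text{in law under }\mu_0.\tag{10}$$

**Row (a).** On clean samples, set $f_S(x)^2=H(S\setminus\{x\})$. Then $f_S(x_i)=f_{S^i}(x_i)$, which gives CV$_{loo}$ stability.

Let $S$ be any clean sample and write $u=u(S)$. We have $u(S^k)=u$ for all but at most one $k$. By (i) and (ii),
$$\begin{aligned}I_S[f_S]=\frac1n\sum_kH(S^k)
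&=a(u)+\theta(S)\Big[\int g\big(u,(W(S)-w)\bmod 1\big)\,d\nu_S(w)-a(u)\Big]+O(n^{-3/4})\\
&=a(u)+O(n^{-1/4}).\end{aligned}$$
Applying this to $S$ and to $S^i$ gives EE$_{loo}$ stability, uniformly in $\mu$. Under $\mu_0$ we have $I[f_S]=H(S)$. By (10), $(Q_n,R_n)\to(\xi,\zeta)$ in law.

**Row (b).** On clean samples, set $f_S(x)^2=H(S\cup\{x\})$. Again $f_S(x_i)=f_{S^i}(x_i)$, and now $I_S[f_S]=H(S)$.

Let $\mu$ be arbitrary, with $w$-marginal $\nu$, and let $z$ be a fresh point. Suppose that $S$ is clean and that the last index of $(S,z)$ is not exceptional. Writing $u=u(S)$, we get from (i)
$$V(f_S,z)=a(u)+\theta(S)\big[g\big(u,(W(S)+w)\bmod1\big)-a(u)\big]+O(n^{-3/4}).$$
The last index is exceptional with probability at most $2/(n+1)$. Integrating over $z$ and using (ii), we obtain
$$\mathbb E\Big[\mathbf 1_{\{S\text{ clean}\}}\big|I[f_S]-a(u(S))\big|\Big]\le\mathbb E\big[\mathbf 1_{\{S\text{ clean}\}}\theta(S)\big]D(\nu)+O(n^{-3/4})=O(n^{-1/4}).$$
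The last step uses $D(\nu)\le D(\nu_S)+\sup_J|\nu_S(J)-\nu(J)|$, together with (i) and (iii).

Applying this estimate at sizes $n$ and $n-1$ gives $\beta_n^E=O(n^{-1/4})$, uniformly in $\mu$. By (10), $(R_n,Q_n)\to(\xi,\zeta)$ in law under $\mu_0$.

### 6.3 Rows (c) and (d)

Every law on $[0,1]^2$ is the law of $(q(u),r(u))$ for some Borel functions $q,r$ and uniform $u$. On clean samples, put $f_S(x)^2=q(u(S))$ for $x\in S$ and $f_S(x)^2=r(u(S))$ otherwise.

Then $I_S[f_S]=q(u(S))$, which gives EE$_{loo}$ stability. Adding a fresh point as in row (b) gives
$$\mathbb E\Big[\mathbf 1_{\{S\text{ clean}\}}\big|I[f_S]-r(u(S))\big|\Big]\le\frac2{n+1}$$
for every $\mu$, and hence E$_{loo}$ stability. Under $\mu_0$, the pair $(Q_n,R_n)$ has exactly the prescribed law. This proves (c).

For (d), take $q=r$. Then $f_S=f_{S^i}$ whenever $i$ is not exceptional, so CV$_{loo}$ stability holds as well. □
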